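# Tree Posynomials and Determinants Treated with Slack Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffin and Peterson studied an augmented geometric program whose constraints are all tight, at the price of more terms and a perturbed optimal value. We show that a tight augmentation can be exact, and exponentially smaller than anything obtained by the usual substitution rules. Near any given point, and after a suitable numbering of the vertices, the directed spanning tree posynomial on $n+1$ vertices is the optimal value of a tight program with at most $n^3$ terms. Producing it on any open set by sums, products, positive powers, maxima and the operation $1/(1-h)$ takes at least $(9/7)^n/(2n)$ steps. We also give multilinear determinants in $n$ variables whose tight programs have $O(n^3)$ terms and are exact on the whole positive orthant, although monotone arithmetic circuits for them have size $2^{\Omega(n)}$.

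## 1. Introduction.

This paper asks how much can be gained by treating a geometric program with slack variables. Duffin and Peterson [1], following Kochenberger [2], attach to each constraint a new variable whose reciprocal enters the objective function. Every constraint then becomes tight. However, the augmented program has more terms than the original, and it recovers the original optimal value only in a limit. We study how many terms an augmentation can *remove* if it must be both tight and exact.

The standard way to remove terms is substitution [3]. One names a subexpression by a new variable and relaxes the defining equation to an inequality. This is legitimate because everything formed later increases with the new variable. Substitution handles sums, products, positive powers and maxima, and a slack constraint of the kind used in [1] handles $1/(1-h)$. We show that slack variables are exponentially stronger than these rules, even when the function represented is a multilinear polynomial. As in [1], the essential variables occur together with their reciprocals.

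The first example is the directed spanning tree posynomial. Its program is exact on a large explicit region, and also near any prescribed point once the vertices are suitably numbered (Theorems 2 and 3). All the substitution rules together need exponentially many steps to reproduce it on any open set (Theorem 5). The second example is a diagonally dominant determinant, for which one program is exact on the whole positive orthant (Theorem 4). Here the lower bound concerns sums and products only, but it survives approximation within an exponential factor (Theorem 6). The last section gives two limits on what slack variables can do.

The closest earlier work concerns arithmetic circuits. Valiant [4] showed that subtraction can save exponentially many operations. Jerrum and Snir [5] proved an exponential lower bound for computing the tree posynomial by sums and products, and Chattopadhyay, Datta, Ghosal and Mukhopadhyay [6] obtained bounds exponential in the number of variables. Fomin, Grigoriev and Koshevoy [7] showed that division makes the tree posynomial easy. Their elimination formulas, which also underlie the algorithm of Grassmann, Taksar and Heyman [8], are the ones used here.

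A circuit with division gives posynomial *equations*, which are not convex constraints. The new point is to determine when they can be relaxed to the inequalities of a geometric program. We know of no earlier superpolynomial separation between geometric programs and monotone circuits for polynomials with nonnegative coefficients.

## 2. Basic concepts.

A *term* is a positive constant times a product of real powers of positive variables. A *posynomial* is a finite sum of terms. Its logarithm is a convex function of the logarithms of the variables. We consider programs of the following form.

**Program A.** *For a fixed positive vector $t$, minimize $g_0(t,S)$ over positive vectors $S$, subject to*
$$g_k(t,S)\le 1,\qquad k=1,\dots,p,$$
*where $g_0,\dots,g_p$ are posynomials in $(t,S)$.*

We call all components of $S$ *slack variables*, and we denote the infimum by $M(t)$. The program is *exact* for a function $f$ on a set $U$ if $M=f$ on $U$. It is *tight* on $U$ if, for each $t\in U$, it has a unique minimizer, at which every constraint is an equality with a positive multiplier.

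A *substitution scheme* of length $s$ is a list of functions $h_1,\dots,h_s$ of $t$, called lines. Each line is a term, or has one of the forms
$$h_j+h_l,\qquad h_jh_l,\qquad h_j^{\alpha}\ \ (\alpha>0),\qquad \max(h_j,h_l),\qquad \frac1{1-h_j},$$
where $h_j$ and $h_l$ are earlier lines. The last form is defined only where $h_j<1$. The result of the scheme is $h_s$. Assigning a slack variable to each line gives a program with at most $2s+1$ terms which is exact for $h_s$ wherever the scheme is defined. For instance, the last form gives the constraint $S_j+S_i^{-1}\le1$.

A *monotone circuit* is a scheme that uses only variables, positive constants, sums and products.

Call program A *triangular* if $S=(S_1,\dots,S_p)$ and
$$g_k=\phi_k(t,S_1,\dots,S_{k-1})/S_k,\qquad k=1,\dots,p.$$
The posynomials $\phi_k$ may have exponents of either sign. For $\varepsilon\in\mathbb R^p$, define $S(\varepsilon)$ recursively by $S_k=e^{\varepsilon_k}\phi_k$. This point is feasible precisely when $\varepsilon\ge0$. We call $S(0)$ the *tight point*, and we put
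$$\lambda_k=\frac{\partial}{\partial\varepsilon_k}\log g_0(t,S(\varepsilon))\Big|_{\varepsilon=0}.$$
The following lemma is the optimality condition of [1, Theorem 1] in a form suited to such programs.

**Lemma 1.** *The tight point of a triangular program is optimal if, and only if, every $\lambda_k\ge0$. If every $\lambda_k>0$, then the program is tight at $t$.*

*Proof.* If $\lambda_k<0$, a small increase in $\varepsilon_k$ lowers the objective function. Suppose instead that every $\lambda_k\ge0$. The map $\varepsilon\mapsto\log S(\varepsilon)$ has the smooth inverse $\varepsilon_k=-\log g_k$. Hence the function
$$\log g_0+\sum_k\lambda_k\log g_k$$
is stationary at the tight point. It is convex in $\log S$, so it has its minimum there. Thus
$$\log g_0(t,S(\varepsilon))\ge\log g_0(t,S(0))+\sum_k\lambda_k\varepsilon_k$$
for all $\varepsilon$. Both assertions follow, and the $\lambda_k$ are the multipliers of the logarithmic form of the program. ∎

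## 3. The augmented program.

Let $n\ge2$, and consider the vertices $0,1,\dots,n$, with $0$ as the root. Give the arc $(i,j)$ a weight $t_{ij}>0$, where $1\le i\le n$, $0\le j\le n$ and $j\ne i$. A *tree* is a map $\sigma:\{1,\dots,n\}\to\{0,\dots,n\}$ without cycles. The *tree posynomial*
$$\tau_n(t)=\sum_\sigma\prod_{i=1}^n t_{i\sigma(i)}$$
has $(n+1)^{n-1}$ terms. By the matrix-tree theorem [9], it is the determinant of the $n\times n$ matrix with off-diagonal entries $-t_{ij}$ and row sums $t_{i0}$.

We introduce slack variables $T_1,\dots,T_n$ and slack arrays $W^1,\dots,W^{n-1}$. The array $W^k$ weights the arcs on the vertices $0,\dots,k$, and $W^n$ stands for $t$.

**Program A⁺.** *Minimize $T_1T_2\cdots T_n$ subject to the constraints*
$$\sum_{j<k}W^k_{kj}\le T_k, \tag{1}$$
$$W^k_{ij}+W^k_{ik}W^k_{kj}\,T_k^{-1}\le W^{k-1}_{ij}\qquad(1\le i<k,\ \ 0\le j<k,\ \ j\ne i), \tag{2}$$
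*for $k=1,\dots,n$.*

After division by the right sides, this is a triangular program in the order $T_n,W^{n-1},T_{n-1},\dots,W^1,T_1$. All coefficients are $1$, all exponents are $0$ or $\pm1$, and the number of terms is
$$1+\frac{n(n+1)}2+\frac{(n-1)n(2n-1)}3\le n^3.$$
Increasing $T_k$ raises one factor of the objective function but permits the others to decrease. Thus monotonicity does not force (1) to be tight.

From now on $T_k$ and $W^k$ denote their values at the tight point. Add $W^k_{ik}/T_k$ times row $k$ to row $i$ in the matrix of $W^k$. This clears column $k$, and the remaining off-diagonal entries and row sums are those prescribed by $W^{k-1}$. Therefore, with $\tau_0=1$,
$$\tau_k(W^k)=T_k\,\tau_{k-1}(W^{k-1}). \tag{3}$$
In particular, the objective function equals $\tau_n(t)$ at the tight point.

Choose a tree on $0,\dots,k$ with probability proportional to its weight under $W^k$. It contains the arc $(i,j)$ with probability
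$$x^k_{ij}=\frac{\partial\log\tau_k(W^k)}{\partial\log W^k_{ij}}>0 .$$
Let $\Delta_k=\sum_{1\le i<k}x^k_{ik}$ be the expected number of arcs entering vertex $k$. These numbers decide whether the program is exact.

**Theorem 1.** *The infimum of program A⁺ satisfies $M(t)\le\tau_n(t)$. Equality holds if, and only if, $\Delta_k\le1$ for every $k$. If every $\Delta_k<1$, then the program is tight at $t$.*

*Proof.* The inequality holds because the tight point is feasible. It remains to compute the multipliers of Lemma 1.

Loosen one constraint (2), keeping all other constraints tight. This rescales the single entry $W^{k-1}_{ij}$ of $W^{k-1}$. By (3), the objective function is $T_k\cdots T_n\,\tau_{k-1}(W^{k-1})$. Hence the multiplier is $x^{k-1}_{ij}$, which is positive.

Next loosen (1), multiplying $T_k$ by $e^\varepsilon$. The effect on $W^{k-1}$ is the same as that of leaving $T_k$ unchanged and multiplying every $W^k_{ik}$ by $e^{-\varepsilon}$. Call the array so modified $W^k(\varepsilon)$. By (3), the objective function becomes
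$$T_{k+1}\cdots T_n\;e^{\varepsilon}\,\tau_k(W^k(\varepsilon)).$$
Its logarithmic derivative at $\varepsilon=0$ is $1-\Delta_k$. Lemma 1 now gives the theorem. ∎

The condition of Theorem 1 can always be met by numbering the vertices properly.

**Theorem 2.** *For every positive array $t^0$ there is a numbering of the vertices $1,\dots,n$ under which program A⁺ is tight, and exact for $\tau_n$, on the box*
$$|\log(t_{ij}/t^0_{ij})|\le \frac1{2n^3}\qquad\text{for all } i,j .$$
*Consequently, on the whole positive orthant, $\tau_n$ is the largest of the infima given by the $n!$ numberings.*

*Proof.* A tree on $0,\dots,k$ has $k$ arcs, and at least one of them enters the root. Hence some other vertex is entered by at most $1-1/k$ arcs on average. Give that vertex the number $k$, eliminate it, and continue with $W^{k-1}$. Later choices do not affect $\Delta_k$. Starting from $k=n$, we obtain $\Delta_k(t^0)\le1-1/k$ for every $k$.

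To estimate the variation of $\Delta_k$, put $D_k=T_{k+1}\cdots T_n$. This is the tree posynomial of the graph in which $0,\dots,k$ are merged into the root.

The product $D_kW^k_{ij}$ is also a tree posynomial, on the vertices $i,k+1,\dots,n$ with root $j$. To form its graph, keep the arcs leaving $i,k+1,\dots,n$, redirect to $i$ those that enter $\{0,\dots,k\}\setminus\{j\}$, and discard loops. Eliminating $n,\dots,k+1$ in this graph gives the same pivots as before, and leaves one arc, of weight $W^k_{ij}$.

Thus $W^k_{ij}$ is a quotient of homogeneous polynomials in $t$ with nonnegative coefficients, of degrees $n-k+1$ and $n-k$. In turn, $\Delta_k$ is a quotient of two such polynomials of degree $k$ in $W^k$. If every $\log t_{ij}$ changes by at most $\rho$, then $\Delta_k$ is multiplied by at most
$$\exp\{2k(2n-2k+1)\rho\}\le\exp(2n^2\rho).$$
On the stated box we therefore have $\Delta_k\le(1-1/n)e^{1/n}<1$, and Theorem 1 applies. ∎

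When the arcs into the root are heavy, no renumbering is needed.

**Theorem 3.** *Program A⁺ is tight, and exact for $\tau_n$, on the region where*
$$\sum_{i\ne j}t_{ij}<t_{l0}\qquad\text{for all } j,l\in\{1,\dots,n\}.$$

*Proof.* Let $\beta$ be the largest of the column sums on the left. We claim that every array $W^k$ has root weights $W^k_{i0}>\beta$ and column sums $C^k_j=\sum_iW^k_{ij}\le\beta$ for $j\ge1$. By (2), the root weights can only increase as $k$ decreases. If the claim holds for $k$, then $C^k_k\le\beta<T_k$, so
$$C^{k-1}_j\le C^k_j-W^k_{kj}+C^k_kW^k_{kj}/T_k\le C^k_j .$$
This proves the claim.

Replacing the arc $(i,k)$ by $(i,0)$ maps the trees containing $(i,k)$ injectively to trees. Hence
$$x^k_{ik}\le W^k_{ik}/W^k_{i0}. \tag{4}$$
Summing over $i$ gives $\Delta_k<1$, as Theorem 1 requires. ∎

We can now exhibit posynomials whose programs are exact everywhere.

**Theorem 4.** *Let $B$ be a real $n\times n$ matrix with zero diagonal. Suppose that either*

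*(i) $B$ is nonnegative, with all row and column sums at most $1/2$; or*

*(ii) the matrix $(|B_{ij}|)$ has all row and column sums at most $1/3$.*

*Then $f(z)=\det(I-B+\operatorname{diag}z)$ is a multilinear posynomial with $2^n$ terms. There is a program with $O(n^3)$ terms and exponents $0,\pm1$ which is tight, and exact for $f$, on the whole positive orthant.*

*Proof.* The coefficients of $f$ are the principal minors of $I-B$. They are positive by diagonal dominance.

In case (i), put $t_{ij}=B_{ij}$ and $t_{i0}=z_i+1-\sum_jB_{ij}$, so that $f=\tau_n(t)$. Since $t_{i0}$ occurs only to the first power, program A⁺ becomes a posynomial program in $z$ and the slack variables. If $B$ has zero entries, delete each slack variable whose tight value is zero, together with its constraint, and delete all vanishing terms. The deletions do not depend on $z$. Every remaining $x^k_{ij}$ is positive, because all root weights are positive. The proofs of Theorems 1 and 3 therefore apply, with $\beta=1/2$.

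In case (ii), give each arc $(i,j)$ with $j\ge1$ two weights $W^+_{ij}$ and $W^-_{ij}$. We omit the stage index. Let row $i$ of the matrix be
$$W_{i0}e_i+\sum_j\big[W^+_{ij}(e_i-e_j)+W^-_{ij}(e_i+e_j)\big].$$
When the determinant is expanded by rows, each monomial selects one arc leaving each vertex. Its coefficient is a product over the cycles so formed, each cycle contributing $1$ minus the product of its signs. Hence the coefficients are nonnegative, and redirecting one arc to the root reduces a coefficient by a factor of at most $2$.

The pivot $T_k$ is again the total weight leaving $k$. Clearing column $k$ produces a matrix of the same form, with weights
$$\widetilde W^{\pm}_{ij}=W^\pm_{ij}+\big(W^+_{ik}W^\pm_{kj}+W^-_{ik}W^\mp_{kj}\big)/T_k,$$
$$\widetilde W_{i0}=W_{i0}+\big((W^+_{ik}+W^-_{ik})W_{k0}+2W^+_{ik}W^-_{ki}+2W^-_{ik}W^+_{ki}\big)/T_k .$$
Relax these equations as in (2), and make the same deletions as before. Each added term is linear in the weights entering $k$ and inversely proportional to $T_k$. So the proof of Theorem 1 is unchanged, with $\Delta_k$ summed over both signs.

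Start from $W^\pm_{ij}=\max(\pm B_{ij},0)$ and $W_{i0}=z_i+1-\sum_j|B_{ij}|$. For $j\ge1$, the sums $W^+_{ij}+W^-_{ij}$ obey the recursion (2). As in Theorem 3, their column sums remain at most $1/3$, while the root weights remain above $2/3$. Inequality (4) holds with a factor $2$ on the right. Thus $\Delta_k<1$, which proves case (ii). ∎

## 4. The lower bounds.

We now show that substitution cannot match these programs. Two of its operations can be disposed of at once.

**Lemma 2.** *Suppose that the result of a scheme of length $s$ equals a posynomial $f$ on a nonempty open set. Then some scheme of length at most $s$, using only terms, sums, products and powers, has the result $f$ on the whole orthant.*

*Proof.* By shrinking the open set successively, we may replace each maximum by a fixed one of its arguments. Then delete the lines not used in forming $h_s$.

Work in the variables $y=\log t$. By induction, the domain $\Omega$ of the scheme is open and convex, and every $\log h_i$ is convex and analytic on it. Hence $h_s=f$ throughout $\Omega$.

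Suppose that $\Omega$ has a boundary point $y^*$, and approach it along a segment in $\Omega$. The first line undefined at $y^*$ has the form $1/(1-h_j)$, and it tends to infinity. Every line is bounded away from zero on the segment, because its logarithm is convex. Thus every line formed from a line tending to infinity also tends to infinity. This gives $h_s\to\infty$, contrary to the continuity of $f$.

So $\Omega$ is the whole space. In each line $1/(1-h_j)$, the convex function $\log h_j$ is then bounded above, and hence constant. Such a line may be replaced by a constant term. ∎

The count involving cycles of length two in the next proof goes back to Jerrum and Snir [5]. To accommodate arbitrary real powers we carry it out in tangent cones of the Newton polytope. Hrubeš and Yehudayoff [10] have also used Newton polytopes to study monotone computation of powers.

**Theorem 5.** *Let $n\ge3$. If the result of a substitution scheme of length $s$ equals $\tau_n$ on a nonempty open set, then*
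$$s\ge\frac{1}{2n}\Big(\frac97\Big)^n .$$

*Proof.* Take the scheme in the form given by Lemma 2, and attach a polytope $Q_i$ to each line. A term receives its exponent vector. Sums, products and powers receive convex hulls of unions, Minkowski sums and dilates, respectively. By induction,
$$\log h_i(e^y)=\max_{q\in Q_i}q\cdot y+O(1)$$
uniformly in $y$. Hence $Q_s$ is the convex hull $P$ of the incidence vectors $\chi_\sigma$ of the trees. We regard these vectors as arrays. Every $x\in P$ has probability vectors as rows and satisfies $x_{uv}+x_{vu}\le1$.

Say that line $i$ *fits* the tree $\sigma$ at $q\in Q_i$ if
$$\chi_\sigma+\alpha(Q_i-q)\subseteq P\qquad\text{for some }\alpha>0. \tag{5}$$
Then $q$ is a vertex of $Q_i$, because $\chi_\sigma$ is a vertex of $P$. Line $s$ fits every tree. If a product or a power fits $\sigma$, so do its arguments. If a sum fits $\sigma$ at $q$, then $q$ belongs to the polytope of one argument, and that argument fits $\sigma$ at $q$.

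Let $I_i$ be the set of rows that are not constant on $Q_i$. This set is empty for a term, and $|I_s|=n$. Charge each tree to the first line $i$ that fits it and has $|I_i|>n/3$. That line is a sum or a product. We bound the number of trees charged to it.

*Case 1: $|I_i|\le2n/3$.* Take non-root vertices $v\in I_i$ and $u\notin I_i$. Suppose that line $i$ fits a tree containing $(u,v)$. On the set (5) we then have $x_{uv}=1$, since row $u$ is constant. So $x_{vu}=0$ on that set, and the coordinate $(v,u)$ is constant on $Q_i$.

If line $i$ also fitted a tree containing $(v,u)$, the corresponding set (5) would have $x_{vu}=1$ throughout. Row $v$ would then be constant, contrary to $v\in I_i$. Thus one of the arcs $(u,v)$ and $(v,u)$ occurs in no tree fitted by line $i$.

These trees therefore use at most
$$n^2-|I_i|(n-|I_i|)\le 7n^2/9$$
arcs in all. Each tree selects one arc from each row. By the inequality of the arithmetic and geometric means, there are at most $(7n/9)^n$ of them.

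*Case 2: $|I_i|>2n/3$.* Let $\sigma$ be charged to line $i$, which fits it at $q$. The line is not a product, since both factors would fit $\sigma$ and one would have more than $n/3$ nonconstant rows. So it is a sum, with an argument $j$ such that $q\in Q_j$ and $|I_j|\le n/3$.

For each $v\in I_i\setminus I_j$, fix a point $q^v\in Q_i$ whose row $v$ differs from the common row $v$ of $Q_j$. By (5), row $v$ of $q^v-q$ has exactly one negative entry, in position $\sigma(v)$. That row depends only on $i$, $j$ and $v$. Hence $i$ and $j$ determine more than $n/3$ values of $\sigma$. There are two choices of $j$, so at most $2n^{2n/3}\le2(7n/9)^n$ trees are charged to line $i$.

There are at least $n^{n-1}$ trees in all, and the stated bound follows. ∎

For the determinants of Theorem 4 the Newton polytope is a cube, so a lower bound must use the coefficients. Lower bounds of that kind were obtained for other polynomials by Yehudayoff [11] and Srinivasan [12].

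Call a cubic graph on $n$ vertices an *$\eta$-expander* if every set $X$ of at most $n/2$ vertices has at least $\eta|X|$ edges leaving it. For some fixed $\eta>0$, such graphs exist for all large even $n$ [13]. If $E$ is the adjacency matrix of a cubic graph $G$, put
$$f_G(z)=\det(6I-E+\operatorname{diag}z).$$
After rescaling, this is case (i) of Theorem 4 with $B=E/6$.

**Theorem 6.** *Let $G$ be a cubic $\eta$-expander on $n$ vertices. Suppose that a monotone circuit of length $s$ has a result $h$ satisfying $f_G\le h\le Rf_G$ on the positive orthant. Then*
$$sR\ge e^{\eta n/2592}.$$
*On the other hand, a tight program with $O(n^3)$ terms is exact for $f_G$ on the whole orthant.*

*Proof.* Only the lower bound remains to be proved. The inequality $h\le Rf_G$ forces $h$ to be multilinear.

Call $gg'$ a *balanced product* if $g$ and $g'$ are multilinear with nonnegative coefficients, $g$ involves only variables in a set $X$ with $n/3\le|X|\le2n/3$, and $g'$ involves only the other variables. We recall the standard argument (see [14]) that $h$ is a sum of at most $s$ balanced products.

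If $h$ involves at most $2n/3$ variables, it is itself such a product. Otherwise, descend from the last line, always to the argument involving more variables, until a line $g$ involves at most $2n/3$ variables. It involves more than $n/3$. Replace that line by an indeterminate. Since $h$ is multilinear and there is no cancellation, we obtain $h=gg'+h'$, where $g'$ avoids the variables of $g$. The remainder $h'$ is zero or has a shorter circuit, so induction gives the decomposition.

Consider one of these products. The cut determined by $X$ has at least $\eta n/3$ edges. They form a bipartite graph of degree at most three, so they include a matching of size $\kappa\ge\eta n/9$.

Let $uv$ be an edge of this matching, with $u\in X$, and fix all variables except $z_u$ and $z_v$. Eliminating the other vertices gives
$$f_G=D\,\big[(z_u+a)(z_v+a')-c^2\big],\qquad D>0 .$$
Here $0<a,a'\le6$, since they are diagonal entries of a Schur complement of a positive definite matrix. Also $c\ge1$, since arc weights only increase under (2).

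Suppose that $gg'\le Kf_G$ for all positive $z_u,z_v$, and write
$$\frac{gg'}{KD}=(\alpha_0+\alpha_1z_u)(\beta_0+\beta_1z_v).$$
A multilinear polynomial that is nonnegative on the positive quadrant has nonnegative coefficients. Hence, with $r=\alpha_0\beta_1$ and $r'=\alpha_1\beta_0$,
$$r\le a,\qquad r'\le a',\qquad rr'=(\alpha_0\beta_0)(\alpha_1\beta_1)\le aa'-1 .$$
It follows that
$$1\le a'(a-r)+r(a'-r')\le6\,\big[(a-r)+(a'-r')\big].$$
At $z_u=z_v=1$, the quantity $gg'/(KD)$ thus falls short of $f_G/D$ by at least $1/6$, while $f_G/D\le48$. So $gg'\le\gamma Kf_G$ there, where $\gamma=1-1/288$.

Start with $K=R$, and apply this to the edges of the matching in turn, leaving each treated pair of variables equal to $1$. At the point $\mathbf 1=(1,\dots,1)$ we obtain $gg'\le\gamma^\kappa Rf_G$. Summing over the products gives
$$f_G(\mathbf 1)\le h(\mathbf 1)\le sR\,\gamma^{\eta n/9}f_G(\mathbf 1).$$
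Since $\gamma\le e^{-1/288}$, the theorem follows. ∎

Every multilinear posynomial in $n$ variables has a monotone circuit of length $O(2^n)$. The bound of Theorem 6 is therefore best possible apart from the constant in the exponent.

## 5. Limits of the method.

Both examples came from a fast algorithm for determinants. The next theorem shows that a small exact program always implies a fast algebraic algorithm. Its last step is the familiar method of Newton iteration on truncated power series (see [15]).

**Theorem 7.** *Let $f$ be a polynomial of degree $d\ge1$ in $m$ variables. Suppose that a program with $N$ terms and arbitrary real exponents is exact for $f$ on a nonempty open set $U$, and attains its infimum there. Then $f$ can be computed from its variables and real constants by a number of additions, subtractions and multiplications that is polynomial in $N$, $m$ and $d$.*

*Proof.* Let $K$ be the joint feasible set in the variables $(\log t,\log S)$. If a constraint is an equality at a relative interior point of $K$, then by convexity it is an equality throughout $K$, and by analyticity it is one on the affine hull of $K$. Restrict the program to this affine hull and delete all such constraints. The hull projects onto the whole space of $\log t$, so it has affine coordinates $(\log t,w)$. For each $t\in U$, the fibre meets the relative interior of $K$. Hence the remaining constraints can be satisfied strictly.

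The Kuhn–Tucker conditions therefore hold at a minimizer. By Carathéodory's theorem, we may choose the multipliers to be positive precisely on a set $J$ of constraints whose gradients in $w$ are linearly independent. Retain only these constraints, and call the resulting infimum $M_J$. Then $M_J(t)=f(t)$.

Restrict $w$ to the span of the exponent vectors of the retained terms. There are now at most $N$ slack variables, and the Hessian of the Lagrangian is positive definite. So the Kuhn–Tucker equations $\Phi(t,\zeta)=0$, in which $\zeta$ consists of $w$ and the multipliers, have a nonsingular Jacobian $H$ with respect to $\zeta$. Near $t$ they have an analytic solution with positive multipliers. By convexity this solution gives $M_J$.

There are finitely many sets $J$, so one of them is assigned to a set of points that is dense in some open subset of $U$. Choose one of these points $t^0$ in that subset. Then $M_J=f$ near $t^0$.

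In $\Phi$, replace every power of a $t_j$, and every exponential of a linear form in $w$, by its Taylor polynomial of degree $d$ at the base point. Call the result $\widetilde\Phi$. Starting from $\zeta(t^0)$, apply the iteration
$$\zeta\leftarrow\zeta-H^{-1}\widetilde\Phi(t,\zeta),$$
with $H$ evaluated at the base point. Each step makes one more order of the Taylor series of $\zeta(t)$ correct, up to order $d$. After $d$ steps, substitute into the similarly truncated objective function. This gives a circuit of polynomial size whose result agrees with $f$ through order $d$ at $t^0$.

Finally, compute for each line only its homogeneous parts of degrees $0,\dots,d$ in $t-t^0$. This multiplies the size by $O(d^2)$ and yields $f$ exactly. ∎

In particular, the permanent has no such programs of polynomial size, even locally, unless it has real arithmetic circuits of polynomial size. For exactness on the whole orthant there is also an unconditional obstruction. Its counterpart for monotone circuits appears in [10].

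**Theorem 8.** *If a program with $N$ terms is exact for a posynomial $f$ on the whole positive orthant, then the Newton polytope $P$ of $f$ is a linear image of a polyhedron defined by equations and $N$ inequalities.*

*Proof.* Write the logarithm of the $i$th term as $\log c_i+a_i\cdot y+b_i\cdot w$, where $y=\log t$ and $w=\log S$. Let $K$ be the set of $(y,w,\xi)$ satisfying $\log g_0\le\xi$ and all the constraints. Let $K'$ be the polyhedron obtained by imposing the same bounds on each term separately, and let $C$ be its recession cone. Then $K$ contains a translate of $C$ and is contained in $K'$.

Project along $w$. The closure of the image of $K$ is the epigraph of $\log f(e^y)$. Its recession cone is therefore the image of $C$, and it is also the epigraph of $\max_{x\in P}x\cdot y$. By linear programming duality,
$$\max_{x\in P}x\cdot y=\min\{\xi:(y,w,\xi)\in C\}=\max_\delta\sum_i\delta_i\,a_i\cdot y .$$
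Here $\delta\ge0$, the $\delta_i$ of the objective terms sum to $1$, and $\sum_i\delta_ib_i=0$. Thus $P$ is the image under $\delta\mapsto\sum_i\delta_ia_i$ of the feasible set of the dual program of [1]. ∎

Rothvoss [16] proved that every polyhedron projecting onto the perfect matching polytope of the complete graph on $2n$ vertices has $2^{\Omega(n)}$ facets. Hence every program that is exact everywhere for the perfect matching posynomial of that graph has $2^{\Omega(n)}$ terms.

Two questions remain open. We have not found one program of polynomial size that is exact for $\tau_n$ on the whole orthant. Theorem 8 does not exclude one, since the tree polytope has a small extended formulation [17]. Nor have we shown that $f_G$ remains hard to compute exactly when fractional powers are allowed.
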